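# Global Approximate Controllability of the Planar Stationary Boussinesq Equations by the Heat Flux on a Horizontal Wall Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary Boussinesq equations with smooth sources are studied in a bounded planar Lipschitz domain. The boundary velocity has zero flux through each boundary component and is tangential where the heat flux is prescribed. The only control is the heat flux, of unrestricted size, through an arbitrarily short horizontal segment of a wall at rest. It is proved that every smooth solution defined near an interior compact set which does not separate the domain can be approximated on that set, with any number of derivatives, by solutions of the boundary value problem. The Reynolds, Rayleigh and Prandtl numbers are arbitrary. For such observation sets, the limit of the optimal tracking error under vanishing regularization is identified. It does not depend on the container or on the boundary data.

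## 1. Introduction

Heating is an attractive way to control a viscous flow because it needs no moving parts. Existence theorems and optimality systems for the stationary Boussinesq equations are well developed (see, e.g., [1–4]). Alekseev and Tereshko [1] use the wall heat flux $\chi$ to bring the velocity or vorticity in a subdomain $Q$ close to a given field. They prove uniqueness and stability of the optimal control when the Reynolds and Rayleigh numbers are small and the penalty on $\chi$ is large enough. Such results do not say how close the optimal flow comes to the target. This depends on which steady flows can be produced by wall heating at all. One might expect few: the system takes three scalar boundary conditions, only one of them is controlled, and it reaches the velocity only through buoyancy.

More is known for related problems. For the evolution equations, global approximate controllability by a distributed heat source holds on the torus [5] and in a channel with slip walls [6]. Control by the wall temperature is studied in [7] for a linearized channel problem. A Runge-type theorem for the stationary Stokes system with controlled wall velocity is proved in [8]. In fluid mechanics, periodic heating is known to drive a net flow along corrugated [9] or inclined [10] walls, and along smooth walls after a bifurcation [11]. We know of no large-data approximation theorem for steady flows controlled by wall heating alone.

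This paper answers the question for planar flows. Suppose that the heat flux is free on some horizontal segment of a wall at rest, however short. We show that, on an interior compact set which does not separate the domain, *the differential equations are the only obstruction to approximating a flow*. The key fact is that steady heating can imitate blowing, suction and sliding of the wall, of any size and with zero net mass flux, although the wall remains impermeable and motionless. The mechanism is a cubic interaction between the Fourier modes of a rapidly oscillating wall temperature.

Several tools are borrowed. Boundary layer cell problems are standard in the theory of wall laws [12], and the addition of successively finer oscillations goes back to Nash [13]. Strong potential flows are the basis of Coron's return method [14], and the energy argument for large drifts follows the idea of [15].

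Section 2 states the boundary problem. Section 3 computes the mean flow over a periodically heated wall. Section 4 uses it to replace wall velocity by heat flux. The approximation theorem is proved in Section 5 and applied to the control problems of [1] in Section 6.

## 2. Statement of Boundary Problem

Let the buoyancy vector be constant and nonzero. After the unknowns and data are multiplied by constants, the planar model of [1] becomes

$$-\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\mathbf f+T\mathbf e_2,\quad \operatorname{div}\mathbf u=0,\quad -\Delta T+\sigma\mathbf u\cdot\nabla T=f\quad\text{in }\Omega, \tag{2.1}$$

$$\mathbf u=\mathbf g\ \text{ on }\Gamma,\qquad T=\psi\ \text{ on }\Gamma_D,\qquad \partial_nT+\alpha T=\chi\ \text{ on }\Gamma_N. \tag{2.2}$$

Here $\sigma>0$ is the Prandtl number and $\mathbf e_2$ is the direction of the vertical axis $y$. We call (2.1), (2.2) Problem 1 and assume the following.

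(i) $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain. Its boundary $\Gamma$ is divided into two finite unions of arcs $\Gamma_D$ and $\Gamma_N$, with $\operatorname{meas}\Gamma_D>0$.

(ii) $\mathbf f,f\in C^\infty(\mathbb R^2)$, $0\le\alpha\in L^\infty(\Gamma_N)$, $\psi\in H^{1/2}(\Gamma_D)$ and $\chi_0\in L^2(\Gamma_N)$. The field $\mathbf g\in\mathbf H^{1/2}(\Gamma)$ has zero flux through each component of $\Gamma$, and $\mathbf g\cdot\mathbf n=0$ on $\Gamma_N$.

(iii) $\Gamma_N$ contains an open horizontal segment $\Sigma$ on which $\mathbf g=0$.

The set of controls is
$$\mathcal U=\{\chi\in L^2(\Gamma_N):\ \chi=\chi_0\text{ outside }\Sigma\}.$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and use the dual norm for functionals. Put $\mathbf w^\perp=(-w_2,w_1)$, $\nabla^\perp=(-\partial_y,\partial_x)$ and $\{\varphi,w\}=\nabla^\perp\varphi\cdot\nabla w$. Let $\mathbf V$ be the space of solenoidal fields in $\mathbf H^1_0(\Omega)$, and let $\mathcal T=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\}$. A weak solution is an $H^1$ pair $(\mathbf u,T)$ with $\operatorname{div}\mathbf u=0$ which satisfies the Dirichlet conditions and for which

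$$\begin{aligned}\langle\mathcal F(\mathbf u,T),(\boldsymbol\xi,S)\rangle={}&(\nabla\mathbf u,\nabla\boldsymbol\xi)+((\mathbf u\cdot\nabla)\mathbf u-\mathbf f-T\mathbf e_2,\boldsymbol\xi)\\&+(\nabla T,\nabla S)+(\sigma\mathbf u\cdot\nabla T-f,S)+(\alpha T-\chi,S)_{\Gamma_N}\end{aligned}$$

vanishes on $\mathbf V\times\mathcal T$.

**Theorem 2.1** (see [1, Theorem 2.2]). *Under conditions (i), (ii), Problem 1 has a weak solution for every $\chi\in L^2(\Gamma_N)$.*

We use standard local regularity for the Stokes and Laplace equations [16]. Weak solutions are smooth in the interior and up to smooth arcs carrying smooth data of one type. Convergence of solutions in $L^4_{\rm loc}$ implies convergence of all derivatives on compact subsets.

We may shorten $\Sigma$, translate the coordinates and, if necessary, change the signs of $y$, $u_2$ and $T$. So we assume that $\Sigma=(-5l,5l)\times\{0\}$ and that $\Omega$ coincides with $\{y>0\}$ in the square $(-5l,5l)^2$. We also assume that $\alpha=\chi_0=0$ on $\Sigma$, since $\alpha T$ can be absorbed into the control. Put
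$$\Sigma_j=[-jl,jl]\times\{0\},\qquad \Pi_j=[-jl,jl]\times[0,jl],\qquad \mathcal T'=\{S\in\mathcal T:S|_{\Sigma_4}=0\}.$$

As an intermediate device we allow the wall to move. Let $a,b\in C^\infty(\mathbb R)$ be supported in $[-l,l]$. An *$(a,b)$-flow* is an $H^1$ pair $(\mathbf u,T)$, smooth in $\Omega\cup\Sigma$, such that
$$\operatorname{div}\mathbf u=0,\quad \mathbf u=(-b,a')\text{ on }\Sigma,\quad \mathbf u=\mathbf g\text{ on }\Gamma\setminus\Sigma,\quad T=\psi\text{ on }\Gamma_D,$$
and $\mathcal F(\mathbf u,T)$, with $\chi=\chi_0$, vanishes on $\mathbf V\times\mathcal T'$. Thus $a$ is the wall value of the stream function, and no thermal condition is imposed on $\Sigma_4$. A $(0,0)$-flow solves Problem 1 for the control $\chi\in\mathcal U$ equal to $\partial_nT$ on $\Sigma$.

For large data the linearized problem may be degenerate, and we need two ways to complete its range. Let $(\mathbf u,T)$ be an $H^1$ pair, smooth in $\Omega$, with $\operatorname{div}\mathbf u=0$. The operator $L=\mathcal F'(\mathbf u,T):\mathbf V\times\mathcal T\to\mathbf V^*\times\mathcal T^*$ is a compact perturbation of an isomorphism. Its range is therefore closed and has finite codimension. A pair $(\boldsymbol\xi,S)$ annihilating the range satisfies

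$$-\Delta\boldsymbol\xi-(\mathbf u\cdot\nabla)\boldsymbol\xi+\textstyle\sum_j\xi_j\nabla u_j+\sigma S\nabla T+\nabla\pi=0,\qquad -\Delta S-\sigma\mathbf u\cdot\nabla S=\xi_2. \tag{2.3}$$

Taking the curl and using $\Delta\boldsymbol\xi=\nabla^\perp\operatorname{rot}\boldsymbol\xi$, we see that $Z=(\boldsymbol\xi,\operatorname{rot}\boldsymbol\xi,S)$ locally satisfies $|\Delta Z|\le C(|Z|+|\nabla Z|)$. By Aronszajn's theorem [17], a smooth solution of this inequality in a domain vanishes identically if it vanishes on an open subset. Hence $Z=0$ if $(\boldsymbol\xi,S)$ also annihilates all smooth sources supported in some open set.

Now suppose that $(\mathbf u,T)$ is smooth up to $\Sigma$, and let $\mathcal L$ be the differential expression of $L$. Suppose that $(\boldsymbol\xi,S)$ is also $L^2(\Omega)$-orthogonal to $\mathcal L(\nabla^\perp\phi,\tau)$ for all smooth $\phi,\tau$ supported in the disc $x^2+y^2<l^2$. Then its extension by zero solves (2.3), with smoothly extended coefficients, in the sense of distributions in this disc. It is smooth by ellipticity and vanishes for $y<0$, so again $Z=0$. This proves the following lemma.

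**Lemma 2.2.** *(a) For any nonempty open $B\subset\Omega$, the range of $L$ has a finite-dimensional complement consisting of smooth sources supported in $B$.*

*(b) If $(\mathbf u,T)$ is smooth up to $\Sigma$, there is a complement spanned by functions $\ell_i=\mathcal L(\nabla^\perp\phi_i,\tau_i)$, $i=1,\dots,n$, where $\phi_i,\tau_i$ are smooth and supported in the above disc.*

## 3. Mean Flow over a Periodically Heated Wall

In the half-cylinder $X\in\mathbb R/2\pi\mathbb Z$, $Y>0$, consider the problem

$$\begin{gathered}\Delta^2\phi+\tau_X=\{\phi,\Delta\phi\},\qquad \Delta\tau=\sigma\{\phi,\tau\},\\ \phi,\ \phi_Y\text{ and }\tau-h\text{ are independent of }X\text{ at }Y=0.\end{gathered} \tag{3.1}$$

Here $h$ is a trigonometric polynomial with zero mean. We seek $(\phi,\tau)\in Z^6\times Z^4$, where $Z^m=e^{-Y/2}H^m$.

The linear part of (3.1) is uniquely solvable for right-hand sides in $Z^2\times Z^2$. Indeed, the means in $X$ are found by integration from infinity. The other modes solve Dirichlet problems for $\Delta$ and $\Delta^2$, whose decay rates are at least $1$. By the implicit function theorem, (3.1) has a unique small solution, analytic in the small coefficients of $h$. By local regularity it is smooth in all variables and parameters.

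The constants $M_0=\phi|_{Y=0}$ and $M_1=\phi_Y|_{Y=0}$ are the jumps of the stream function and of its normal derivative across the layer. We want to prescribe $M_0$ while keeping $M_1=0$.

Let $\langle\cdot\rangle$ be the mean in $X$ and put $r=\langle\phi_X\phi_Y\rangle$. Averaging the first equation and integrating twice gives $\langle\phi\rangle''=r$. Hence

$$M_0=\int_0^\infty Yr\,dY,\qquad M_1=-\int_0^\infty r\,dY. \tag{3.2}$$

A mode $p(Y)\sin nX+q(Y)\cos nX$ contributes $\frac n2(pq'-qp')$ to $r$.

First take $h=8A_0\cos X-16A_1\sin2X$. The linear part of the solution is
$$\phi=A_0Y^2e^{-Y}\sin X+A_1Y^2e^{-2Y}\cos2X,\qquad \tau=8A_0e^{-Y}\cos X-16A_1e^{-2Y}\sin2X.$$
Only two quadratic terms of $(\phi,\tau)$ enter the coefficient of $A_0^2A_1$ in $r$. They are $A_0^2(\Phi_2\sin2X,\Theta_2\cos2X)$ and $A_0A_1(\Phi_1\cos X,\Theta_1\sin X)$, where

$$\begin{aligned}(\partial_Y^2-4)\Theta_2&=-8\sigma Ye^{-2Y},&(\partial_Y^2-4)^2\Phi_2&=2\Theta_2+(2Y^2-2Y)e^{-2Y},\\(\partial_Y^2-1)\Theta_1&=\sigma(48Y^2-40Y)e^{-3Y},&(\partial_Y^2-1)^2\Phi_1&=-\Theta_1+(8Y^3-12Y^2+2Y)e^{-3Y},\end{aligned}$$

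and $\Theta_j=\Phi_j=\Phi_j'=0$ at $Y=0$. The decaying solutions are

$$\begin{gathered}\Theta_2=\sigma\left(Y^2+\tfrac12Y\right)e^{-2Y},\qquad \Theta_1=\sigma\left(6Y^2+4Y+\tfrac32\right)e^{-3Y}-\tfrac32\sigma e^{-Y},\\ \Phi_2=\left(\tfrac{1+\sigma}{96}Y^4+\tfrac\sigma{32}Y^3+c'Y^2\right)e^{-2Y},\\ \Phi_1=\left(\tfrac18Y^3+\tfrac{12-3\sigma}{32}Y^2+q_1Y+q_0\right)e^{-3Y}+\left(c''Y^2+(2q_0-q_1)Y-q_0\right)e^{-Y},\end{gathered}$$

with $q_1=(35-22\sigma)/64$ and $q_0=(90-99\sigma)/256$. The constants $c',c''$ drop out of $r$. Inserting these functions in (3.2), and listing the contribution of $\Phi_1$ first, we find the coefficients of $A_0^2A_1$ in $M_0$ and $M_1$:

$$\begin{aligned}c_0&=\frac{180+651\sigma}{2^{15}}-\frac{30+60\sigma}{2^{15}}=\frac{150+591\sigma}{2^{15}},\\ c_1&=-\frac{25+73\sigma}{2^{13}}+\frac{5+11\sigma}{2^{13}}=-\frac{10+31\sigma}{2^{12}}.\end{aligned} \tag{3.3}$$

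Neither vanishes for any $\sigma>0$.

To separate $M_0$ from $M_1$ we use two scales. The map $(\phi,\tau)\mapsto(\phi,64\tau)(4X,4Y)$ preserves the equations and $M_0$, and multiplies $M_1$ by $4$. For $A=(A_0,A_1,A_2)$ we take from now on
$$h=h_A=8A_0(\cos X+64\cos4X)-16A_1\sin2X-1024A_2\sin8X.$$
If $A_1=A_2=0$, then $\phi$ is odd in $X$ by uniqueness, so $M_0=M_1=0$.

By translation invariance, the Taylor series of $M_0,M_1$ contain only products of modes whose wave numbers sum to zero. Neither $2$ nor $8$ belongs to $\{\pm1,\pm4\}$, and their only representations as sums of two such numbers are $1+1$ and $4+4$. Therefore
$$\frac{\partial(M_0,M_1)}{\partial(A_1,A_2)}(A_0,0,0)=A_0^2\begin{pmatrix}c_0&c_0\\c_1&4c_1\end{pmatrix}+O(A_0^3).$$
The matrix is invertible, and the inverse function theorem gives the next lemma.

**Lemma 3.1.** *For every sufficiently small $\delta>0$ there are $a_*>0$ and smooth functions $A_1(s),A_2(s)$ on $[-a_*,a_*]$, vanishing at $0$ and bounded by $\delta$, such that*
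$$M_0=s,\quad M_1=0,\quad \partial M_1/\partial A_1\ne0\qquad\text{at }A=(\delta,A_1(s),A_2(s)).$$
*The same relations, with $s=0$, hold at $A=(A_0,0,0)$ for $0<A_0\le\delta$.*

## 4. Replacement of Wall Velocity by Heat Flux

Let $(\mathbf U,\Theta)$ be an $(a,b)$-flow, and let $\tilde a,\tilde b$ be other wall data with $\max|\tilde a-a|<a_*$. We shall approximate $(\mathbf U,\Theta)$ by $(\tilde a,\tilde b)$-flows. This step will be iterated, so $\delta$ and $a_*$ must not depend on the flow.

Accordingly, $c$ denotes constants depending only on $\Omega,l,\sigma$, while $C$ may also depend on the flow, $\tilde a$, $\tilde b$ and $\delta$. Small parameters $\mu,\rho,\gamma,\varepsilon$ will be chosen in this order. Dependence on $\mu$ or $\gamma$ is marked by an index, and $o(1)$ refers to $\varepsilon\to0$.

*Step 1. The boundary layer.* Apply Lemma 2.2(b) at $(\mathbf U,\Theta)$. Let $\zeta(y)$ be a cutoff equal to $1$ near $0$ and to $0$ for $y\ge l$. For small $t\in\mathbb R^n$ put
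$$(\hat{\mathbf u},\hat T)=(\mathbf U,\Theta)+\sum t_i(\nabla^\perp\phi_i,\tau_i)+\big(\nabla^\perp(y\zeta(y)b_\gamma(x)),0\big),$$
where $b_\gamma$ is a small function chosen below. Here and later, terms defined near $\Sigma$ are extended by zero. The wall data of $\hat{\mathbf u}$ are
$$\hat a=a+\sum t_i\phi_i(\cdot,0),\qquad \hat b=b+\sum t_i\partial_y\phi_i(\cdot,0)+b_\gamma.$$

Let $\eta_0(x)$ be smooth, with values in $[0,1]$, equal to $1$ on $[-l,l]$ and positive exactly on $(-2l,2l)$. Put
$$A(x)=\big(\delta\eta_0,\ A_1(\tilde a-\hat a),\ A_2(\tilde a-\hat a)\big),$$
and let $(\phi^0,\tau^0)(x,X,Y)$ solve (3.1) with $h=h_{A(x)}$. By Lemma 3.1, $\phi^0=\tilde a-\hat a$ and $\phi^0_Y=0$ at $Y=0$. With $X=x/\varepsilon$ and $Y=y/\varepsilon$, define

$$\mathbf u_\varepsilon=\nabla^\perp\Big[\zeta(y)\big(\phi^0+\varepsilon\phi^1-\varepsilon\phi^1|_{Y=0}\big)\Big],\qquad T_\varepsilon=\varepsilon^{-3}\zeta(y)(\tau^0+\varepsilon\tau^1). \tag{4.1}$$

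To determine $(\phi^1,\tau^1)$, substitute $(\hat{\mathbf u}+\mathbf u_\varepsilon,\hat T+T_\varepsilon)$ in the stream function form of (2.1),
$$\Delta^2\Psi+T_x-\{\Psi,\Delta\Psi\}=-\operatorname{rot}\mathbf f,\qquad \Delta T-\sigma\{\Psi,T\}=-f.$$
The leading terms, of orders $\varepsilon^{-4}$ and $\varepsilon^{-5}$, cancel by (3.1). The next terms cancel if $(\phi^1,\tau^1)$ solves (3.1) linearized at $(\phi^0,\tau^0)$, with a right-hand side in $Z^2\times Z^2$. This right-hand side consists of the terms with exactly one derivative in the slow variable $x$, and of $\hat{\mathbf u}(x,0)\cdot\nabla_{X,Y}(\Delta\phi^0,\sigma\tau^0)$. It is linear in $(A',\hat a',\hat b)$, with coefficients smooth in $A$.

We solve this linear problem with wall temperature $\beta(x)\,\partial h_A/\partial A_1$. The total wall data are then $(\tilde a,\tilde b)$ provided that $\hat b+\phi^1_Y|_{Y=0}=\tilde b$. This condition has the form

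$$\hat b+k_1(A)\cdot A'+k_2(A)\hat a'+k_3(A)\hat b+\beta\,\frac{\partial M_1}{\partial A_1}(A)=\tilde b. \tag{4.2}$$

The functions $k_j$ are smooth and depend only on $\sigma$, and $k_3(0)=0$. We take $\delta$ so small that $|k_3|\le1/2$.

The coefficient of $\beta$ degenerates at $x=\pm2l$, and $b_\gamma$ is introduced to deal with this. For $|x|\ge l$ the function $A$ does not depend on $t$, and (4.2) holds with $\beta=0$ if
$$b_\gamma=b_*:=-\frac{k_1(A)\cdot A'}{1+k_3(A)}.$$
The function $b_*$ is smooth and vanishes for $|x|\ge2l$. Let $b_\gamma$ be its product with a cutoff at scale $\gamma$ which equals $1$ near $\pm2l$. Since $b_*$ vanishes to infinite order at these points, $\|b_\gamma\|_{C^3}\le C\gamma$. Now (4.2) determines $\beta\in C_0^\infty(-2l,2l)$, depending smoothly on $t$.

The layer (4.1) is supported in $\Pi_2$. For small $\varepsilon$, uniformly in $t$,

$$|\mathbf u_\varepsilon|\le c\delta\varepsilon^{-1}e^{-y/2\varepsilon}+C_\gamma\varepsilon,\qquad |T_\varepsilon|\le c\delta\varepsilon^{-3}e^{-y/2\varepsilon}. \tag{4.3}$$

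Take $(\nabla^\perp\varphi,S)\in\mathbf V\times\mathcal T'$, normalized by $\varphi|_\Sigma=0$. Adding the layer to $(\hat{\mathbf u},\hat T)$ changes the value of $\mathcal F$ on this pair by $(r_1,\varphi)+(r_2,S)$. Since two orders have been cancelled,
$$|r_1|\le C_\gamma(\varepsilon^{-2}e^{-y/4\varepsilon}+\varepsilon),\qquad |r_2|\le C_\gamma(\varepsilon^{-3}e^{-y/4\varepsilon}+\varepsilon).$$
Let $d$ be the distance to the segment $I=\Sigma_2-\varepsilon\mathbf e_2$. Then $d=y+\varepsilon$ in $\Pi_2$ and $d\ge y$ in $\Pi_4$. Denote by $F_\varepsilon\in\mathbf V^*$ the functional $(r_1,\varphi)$, and write $r_2=\operatorname{div}\mathbf E_\varepsilon$ with $\mathbf E_\varepsilon=-\mathbf e_2\int_y^{2l}r_2\,dy$. Hardy's inequality $\|\varphi/y^2\|_{\Pi_2}\le c\|\nabla^2\varphi\|$ gives

$$\|F_\varepsilon\|+\|d^2\mathbf E_\varepsilon\|\le C_\gamma\varepsilon^{1/2}. \tag{4.4}$$

*Step 2. A weighted estimate for the temperature.* The function $T_\varepsilon$ is too large for the remainder to be controlled in $H^1$. We therefore use the freedom of the heat flux once more, and solve the Poisson equation with no condition on $\Sigma_4$.

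Let $\varrho$ be the density of the Poincaré metric of the complement of $I$ in the Riemann sphere. It satisfies $\Delta\log\varrho=\varrho^2$. By Koebe's theorem it is comparable to $1/d$ on bounded sets, uniformly in $\varepsilon$ because $I$ is a translate of $\Sigma_2$. We use Carleman's inequality (see [18]),
$$\int|w|^2e^{q}\Delta q\le4\int|\bar\partial w|^2e^{q},$$
valid for smooth real $q$ and $w\in C_0^\infty$. With $e^q=\varrho^2$ and $w=\partial S$ it yields
$$\|\varrho^2\nabla S\|\le\|\varrho\Delta S\|\qquad\text{for real }S\in C_0^\infty(\mathbb R^2\setminus I).$$

Let $\mathbf E\in\mathbf L^2(\Pi_3)$ be extended by zero. The Riesz theorem, applied to the functional $\varrho\Delta S\mapsto-(\mathbf E,\nabla S)$, gives a function $\vartheta_0$, linear in $\mathbf E$, with
$$\Delta\vartheta_0=\operatorname{div}\mathbf E\ \text{ outside }I,\qquad \|\vartheta_0/\varrho\|\le\|\mathbf E/\varrho^2\|.$$
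Caccioppoli's inequality on discs of radius comparable to $d$ then bounds $d^2\nabla\vartheta_0$. Multiply $\vartheta_0|_\Omega$ by a fixed cutoff which equals $1$ near $\Pi_3$ and vanishes near $\overline{\Omega\setminus\Pi_4}$. We obtain $\vartheta\in\mathcal T$ and a smooth commutator $\mathcal R\mathbf E$ such that

$$\Delta\vartheta=\operatorname{div}\mathbf E+\mathcal R\mathbf E\ \text{ in }\Omega,\qquad \|d\vartheta\|+\|d^2\nabla\vartheta\|+\|\mathcal R\mathbf E\|\le c\|d^2\mathbf E\|. \tag{4.5}$$

By the Sobolev and Hardy inequalities, the same bound holds for $\|d^2\vartheta\|_{L^4}$ and $\|\vartheta\mathbf e_2\|_{\mathbf V^*}$. Moreover, $\mathbf E\in\mathbf H^m(\Omega)$ implies $\vartheta\in H^{m+1}(\Omega)$. To see this, differentiate in $x$, which commutes with extension by zero, and recover the derivatives in $y$ from the equation.

*Step 3. The exact solution.* By Lemma 2.2(b) there is a bounded linear map taking $F=(F_1,F_2)\in\mathbf V^*\times\mathcal T^*$ to $(\mathbf v,\theta,t)\in\mathbf V\times\mathcal T\times\mathbb R^n$ with
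$$L(\mathbf v,\theta)+\sum t_i\ell_i=F.$$
We regard $(F,\mathbf E)$ as the unknown, build the layer for this value of $t$, and put
$$\mathbf u=\hat{\mathbf u}+\mathbf u_\varepsilon+\mathbf v,\qquad T=\hat T+T_\varepsilon+\theta+\vartheta.$$
On $\mathbf V\times\mathcal T'$ we have $\mathcal F(\hat{\mathbf u}+\mathbf v,\hat T+\theta)=F+\mathcal Q$. Here $\mathcal Q$ collects the quadratic terms and the terms containing $b_\gamma$, so $\|\mathcal Q\|_{L^{4/3}}\le C(\|F\|^2+\gamma)$.

For $\mu<l$, let $\eta_\mu$ be a cutoff equal to $1$ within distance $\mu/2$ of $\Sigma_2$ and to $0$ beyond distance $\mu$. By (4.5), $\mathcal F(\mathbf u,T)$ vanishes on $\mathbf V\times\mathcal T'$ if $(F_1,\mathbf E,F_2)$ is a fixed point of the map

$$\begin{aligned}\tilde F_1&=-\mathcal Q_1-F_\varepsilon-\operatorname{div}(\mathbf u_\varepsilon\otimes\mathbf v+\mathbf v\otimes\mathbf u_\varepsilon)+\vartheta\mathbf e_2,\\ \tilde{\mathbf E}&=\mathbf E_\varepsilon+\sigma\big[\mathbf u_\varepsilon(\theta+\vartheta)+\mathbf vT_\varepsilon+\eta_\mu(\hat{\mathbf u}+\mathbf v)\vartheta\big],\\ \tilde F_2&=-\mathcal Q_2+\mathcal R\mathbf E-\sigma(\hat{\mathbf u}+\mathbf v)\cdot\nabla\big((1-\eta_\mu)\vartheta\big).\end{aligned} \tag{4.6}$$

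Consider the seminorm $\pi_\varepsilon(\mathbf v)=\varepsilon^{-1}\|e^{-y/4\varepsilon}\mathbf v\|_{\Pi_2}$ on $\mathbf V$. It is at most $c\|\mathbf v/y\|_{\Pi_2}\le c\|\nabla\mathbf v\|$. By dominated convergence it tends to zero for each $\mathbf v$, and hence uniformly on compact sets. Our field $\mathbf v$ is the Stokes solution with force $F_1$ plus a compact linear function of $F$. Therefore

$$\pi_\varepsilon(\mathbf v)\le c\|F_1\|+o(1)\|F\|. \tag{4.7}$$

This is the reason why $\delta$ can be chosen independently of the flow.

Let $\|F\|\le1$ and $\|d^2\mathbf E\|\le1$. By (4.3), the $L^2$ norms of $|\mathbf u_\varepsilon||\mathbf v|$ and $d^2T_\varepsilon\mathbf v$ are at most $c\delta\pi_\varepsilon(\mathbf v)+o(1)$. We also have
$$d|\mathbf u_\varepsilon|\le c\delta+o(1),\qquad d^2|\mathbf u_\varepsilon|=o(1),\qquad d|\eta_\mu\hat{\mathbf u}|\le C\mu+o(1).$$
Finally, $d\ge\mu/2$ on the support of $(1-\eta_\mu)\vartheta$. Together with (4.4), (4.5) and (4.7), these bounds give

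$$\begin{aligned}\|\tilde F_1\|&\le c\delta\|F_1\|+c\|d^2\mathbf E\|+C(\|F\|^2+\gamma)+o(1),\\ \|d^2\tilde{\mathbf E}\|&\le c\delta\|F_1\|+(c\delta+C\mu+C\|F\|)\|d^2\mathbf E\|+o(1),\\ \|\tilde F_2\|&\le C_\mu\|d^2\mathbf E\|+C(\|F\|^2+\gamma).\end{aligned}$$

We may assume $c\ge1$. Fix $\delta$ with $c^2\delta\le1/8$, and then $\mu$ with $C\mu\le1/8$. If $\rho$, then $\gamma$, and then $\varepsilon$ are small enough, the map (4.6) preserves the set
$$\|d^2\mathbf E\|\le\rho,\qquad \|F_1\|\le2c\rho,\qquad \|F_2\|\le2C_\mu\rho.$$
For fixed $\varepsilon$ the map is continuous and compact. Indeed, $\mathbf v,\theta,\vartheta$ are bounded in $H^1$, the parameter $t$ is finite-dimensional, and the embeddings $H^1\subset L^4$ and $L^{4/3}\subset(H^1)^*$ are compact. Schauder's theorem gives a fixed point.

It remains to check smoothness up to $\Sigma$. Suppose that $\theta,\vartheta\in H^m_{\rm loc}(\Omega\cup\Sigma)$, as is true for $m=1$. The Navier–Stokes equations for $\mathbf u$, with smooth wall data, give $\mathbf v\in\mathbf H^{m+2}_{\rm loc}$. By (4.6), $\mathbf E\in\mathbf H^m$ and $F_2\in H^{m-1}_{\rm loc}$. Step 2 and the Neumann problem for $\theta$ then give $\vartheta,\theta\in H^{m+1}_{\rm loc}$.

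Thus $(\mathbf u,T)$ is an $(\tilde a,\tilde b)$-flow. On each compact subset of $\Omega$ its $H^1$ distance from $(\mathbf U,\Theta)$ is $O(\rho+\gamma)+o(1)$, which is arbitrarily small.

Now take an integer $N>\max|a|/a_*$ and apply the construction successively with wall data $((1-j/N)a,0)$, $j=1,\dots,N$. The last step produces a $(0,0)$-flow. We arrive at the first main result.

**Theorem 4.1.** *Let conditions (i)–(iii) hold. Then every $(a,b)$-flow is the limit, with all derivatives on compact subsets of $\Omega$, of weak solutions of Problem 1 with controls $\chi\in\mathcal U$.*

## 5. Approximation of Local Solutions

Let $K\subset\Omega$ be compact, with $\Omega\setminus K$ connected, and let $(\mathbf U,P,\Theta)$ be a smooth solution of (2.1) near $K$. In view of Theorem 4.1, it suffices to approximate it by $(a,b)$-flows. We extend it with an error and use a strong potential flow to sweep the error out of $\Omega$.

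*Step 1. The potential flow.* Put $O=\Omega\cup\{-\beta_0(x)<y\le0\}$, where $\beta_0$ is smooth, $0\le\beta_0<l$, and $\beta_0>0$ exactly on $(-l,l)$. Include the new arc in $\Gamma_N$, with $\mathbf g=0$ and $\alpha=\chi_0=0$ on it. In this section all spaces refer to $O$.

Theorem 2.1 gives a solution in $O$, which has a stream function by (ii). The field $\mathbf U$ has one near $K$, since $\mathbb R^2\setminus K$ is connected. Join the stream functions and the temperatures by a cutoff. The resulting pair $(\mathbf u^*,T^*)$ is smooth in $O$ and equals $(\mathbf U,\Theta)$ near $K$. It satisfies the weak equations for all test pairs $(\nabla^\perp\varphi,S)$ with $\varphi=S=0$ near some compact set $K'\subset O\setminus K$.

Hilbert's lemniscate theorem [19, Theorem 5.5.8] states the following. Given a compact plane set with connected complement and a neighborhood of it, there is a polynomial whose modulus outside the neighborhood exceeds its maximum modulus on the set. Fix $z_0\in O\setminus\overline\Omega$, and apply the theorem in the variable $1/(z-z_0)$, $z=x+iy$, to the complement of $O\setminus K$ in the sphere. We obtain a rational function $R$, with $z_0$ as its only pole, such that
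$$K'\subset W:=\{|R|>1\}\Subset O\setminus K.$$
Multiplying $R$ by a constant, we may assume that $R'\ne0$ on $\partial W$. The set $W$ is connected by the maximum principle.

Write $\log R=s+it$ locally. Choose $s_1$ above all critical values of $s$ and so large that $B=\{s>s_1\}\Subset W\setminus\overline\Omega$. Put $D=O\setminus\overline W$, and fix an open set $W'\Subset O$ containing $\overline W\cup K$. Let $\eta_1,\eta\in C_0^\infty(W')$ satisfy $\eta_1=1$ near $\overline W$ and $\eta=1$ near $\operatorname{supp}\eta_1$. Define
$$\mathbf w_k=-\nabla^\perp(\eta_1\operatorname{Im}R^k)\quad\text{in }O\setminus B.$$
Near $\overline W$ this field equals $\nabla(e^{ks}\cos kt)$. As $k\to\infty$, it tends to zero with all derivatives away from $\overline W$, and so does $\operatorname{rot}\mathbf w_k$ everywhere.

*Step 2. A scalar equation with strong drift.* We treat temperature and vorticity together. For the temperature put
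$$\mathcal W=\mathcal T,\qquad \kappa=\sigma,\qquad \mathfrak a(q,S)=(\nabla q,\nabla S)+(\alpha q,S)_{\Gamma_N}.$$
For the vorticity, let $\mathcal W$ consist of the $H^1$ functions that are constant on each component of $\partial O$, put $\kappa=1$, and omit the boundary term. Let $\mathcal W_B$ and $\mathcal W_W$ be the subspaces of functions vanishing on $B$ and on $W$. Put
$$\mathfrak a_k(q,S)=\mathfrak a(q,S)+\kappa(\mathbf w_k\cdot\nabla q,S).$$

The drift term is skew-symmetric on $\mathcal W_B$. Hence the solution operators $G_k:\mathcal W_B^*\to\mathcal W_B$ of $\mathfrak a_k$ are uniformly bounded. Let $G_\infty$ be the solution operator of $\mathfrak a$ on $\mathcal W_W$. We need two facts.

(A) *$G_k\to G_\infty$ in the norm of operators from $\mathcal W_B^*$ to $L^4(O)$.*

(B) *Let $q\in\mathcal W$ satisfy $\mathfrak a(q,\cdot)=0$ on $\mathcal W_W$. Then there are sequences $q_k\in\mathcal W$, with $\mathfrak a_k(q_k,\cdot)=0$ on $\mathcal W_B$, which converge in $L^4(O)$ to limits arbitrarily close to $q$ in $L^4(D)$.*

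To prove (A), suppose that along a subsequence $F_k\rightharpoonup F$ and $q_k=G_kF_k\rightharpoonup q$. Test the equation with $k^{-1}e^{-ks}j(kt)\zeta(s,t)$, where $j$ is smooth and $2\pi$-periodic and $\zeta$ is supported in a coordinate rectangle in $W\setminus\overline B$. These functions tend to zero in $H^1$, so
$$\int(\partial_sq_k\cos kt-\partial_tq_k\sin kt)\,j(kt)\,\zeta\,ds\,dt\to0.$$
Integrating the first term by parts in $s$ and passing to the limit, we get
$$\Big|\langle j\cos\rangle\int q\,\partial_s\zeta\,ds\,dt\Big|\le C\langle j^2\sin^2\rangle^{1/2},$$
where brackets denote means over a period. Let $j$ be a bump concentrating at $0$, with $\langle j\cos\rangle=1$. The right-hand side then tends to zero, so $\partial_sq=0$.

All but finitely many gradient lines of $s$ in $W$ reach $B$ without meeting a critical point, and $q=0$ in $B$. Hence $q\in\mathcal W_W$. Functions vanishing near $\overline W$ are dense in $\mathcal W_W$, and testing with them gives $q=G_\infty F$. Compactness of the embedding $H^1\subset L^4$ now yields (A).

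To prove (B), take a short closed arc of $\partial W$ whose gradient lines reach $B$ without meeting a critical point. They fill a coordinate rectangle $-s_0<s<s_1+1$, where $s_0>0$ is so small that $\eta_1=1$ on it. Let $K_0,K_1$ be the Macdonald functions, and put
$$t_k=t+\frac{\sin kt}{k}\int_0^\rho e^{r\cos kt}K_0(r)\,dr,\qquad \rho=\tfrac12\kappa e^{ks}.$$
The relations $K_0'=-K_1$, $(\rho K_1)'=-\rho K_0$ and $\rho K_1\to1$ as $\rho\to0$ give
$$\partial_st_k=\rho e^{\rho\cos kt}K_0(\rho)\sin kt,\qquad \partial_tt_k=\rho e^{\rho\cos kt}\big(K_1(\rho)+K_0(\rho)\cos kt\big).$$
They also give $\operatorname{div}(e^{-2\rho\cos kt}\nabla t_k)=0$, that is, $-\Delta t_k+\kappa\mathbf w_k\cdot\nabla t_k=0$. Since $K_1>K_0$, the function $t_k$ increases in $t$. On the lines $kt\in\pi+2\pi\mathbb Z$ we have $t_k=t$ and $0<\partial_tt_k<1$. In particular $|t_k-t|\le2\pi/k$.

Let $w(t)$ be smooth and supported inside the arc, and let $w_k$ be its piecewise affine interpolant with nodes at these lines. Take $\zeta\in C_0^\infty(-s_0,s_1+1)$ equal to $1$ on $[-s_0/2,s_1]$. Then $\Xi_k=\zeta(s)w_k(t_k)$ converges to $\Xi=\zeta(s)w(t)$ uniformly, and weakly in $H^1$ away from $\overline W$.

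On $\mathcal W_B$ the functional $\mathfrak a_k(\Xi_k,\cdot)$ has two parts. The terms containing derivatives of $\zeta$ are uniformly bounded functions. The rest consists of measures on the nodal lines, with densities $O(1/k)$. These lines are $2\pi/k$ apart, so the trace inequality on the strips between them shows that the functional is bounded in $\mathcal W_B^*$. By (A),
$$\Xi_k-G_k\mathfrak a_k(\Xi_k,\cdot)\to\Xi-G_\infty\mathfrak a(\Xi,\cdot)\quad\text{in }L^4(O).$$
In $D$ the limit is the $\mathfrak a$-harmonic function with trace $w$ on $\partial W$. Sums of such traces include all smooth functions vanishing near a fixed finite set, and these are dense in $H^{1/2}(\partial W)$. This proves (B).

*Step 3. The linear system.* Let $\mathcal X$ be the space of pairs $\mathbf x=(\mathbf v,\theta)\in\mathbf V\times L^4(O)$ with $\omega=\operatorname{rot}\mathbf v\in L^4(W')$. Let $\mathcal Y$ be the space of sources $(\mathbf F,\mathbf E,e)$ with $\mathbf F\in\mathbf L^{3/2}(O)\cap\mathbf L^2(W')$ and $\mathbf E,e$ in $L^2(O)$. For $\mathbf x\in\mathcal X$ with $\theta\in\mathcal T$, consider

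$$(\omega,\Delta\varphi)+(\omega\mathbf w_k,\nabla\varphi)=(\mathbf F,\nabla^\perp\varphi),\qquad \mathfrak a_k(\theta,S)=(\mathbf E,\nabla S)+(e,S). \tag{5.1}$$

The test pairs are $(\nabla^\perp\varphi,S)\in\mathbf V\times\mathcal T$ with $\varphi=S=0$ on $B$. For $k=\infty$ the drift is omitted and the test functions vanish on $W$. If $\omega\in H^1$, the left-hand side of the first equation equals $-\mathfrak a_k(\omega,\varphi)$.

For $q\in L^2(O)$ harmonic in $D\cap W'$, and $k\le\infty$, put
$$H_kq=(1-\eta)q-G_k(2\nabla\eta\cdot\nabla q+q\Delta\eta).$$
For $\omega=H_kq$, integration by parts turns that left-hand side into $(q,\Delta((1-\eta)\varphi))$.

Define $q_F\in\operatorname{rot}\mathbf V$ by $(q_F,\operatorname{rot}\boldsymbol\xi)=(\mathbf F,\boldsymbol\xi)_{O\setminus W'}$ for all $\boldsymbol\xi\in\mathbf V$. It is harmonic in $W'$. The map $\mathbf F\mapsto q_F$ is compact into $L^2(O)$ and, by the interior $W^{1,3/2}$ estimate, into $L^4(W')$. The function

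$$H_kq_F-G_k\big[\varphi\mapsto(\mathbf F,\nabla^\perp\varphi)_{W'}\big] \tag{5.2}$$

solves the first equation of (5.1). It need not belong to $\operatorname{rot}\mathbf V$, so the no-slip condition has to be restored.

Let $\mathsf P$ be the $L^2$ projector onto $\mathcal H=(\operatorname{rot}\mathbf V)^\perp$, a space of harmonic functions. The operator $\mathsf PH_\infty$ is a compact perturbation of the identity on $\mathcal H$. By analyticity, $\mathsf PC_0^\infty(B)$ is dense in $\mathcal H$. Hence for some finite-dimensional $\mathcal M\subset C_0^\infty(B)$ the map

$$\mathcal H\times\mathcal M\ni(q,\omega')\mapsto\mathsf P(H_kq+\omega')\in\mathcal H \tag{5.3}$$

is onto when $k=\infty$. By (A) it is onto for large $k$, with right inverses converging in norm. Each function $H_kq+\omega'$ solves the homogeneous equation, so we can subtract one from (5.2) to obtain an element of $\operatorname{rot}\mathbf V$.

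Using $G_k$ for the temperature, we have constructed solution operators $\mathcal P_k:\mathcal Y\to\mathcal X$ for (5.1) which converge in norm to $\mathcal P_\infty$. This limit is compact and depends only on the restriction of the sources to $D$. Its values are *regular*, by which we mean that $\theta\in\mathcal T$ and $\omega\in H^1_{\rm loc}(W')$.

Let $\mathcal C$ be the linear space of limits in $\mathcal X$, as $k\to\infty$, of solutions of the homogeneous systems (5.1). Write $\mathbf x_D=(\mathbf v,\omega,\theta)|_D$, regarded as an element of
$$\mathcal X_D=\mathbf L^6(D)\times\big(L^2(D)\cap L^4(D\cap W')\big)\times L^4(D).$$
Let $\mathcal C_D$ be the closure of $\{\mathbf c_D:\mathbf c\in\mathcal C\}$. We claim:

(C) *If $\mathbf x\in\mathcal X$ is a regular solution of the homogeneous system with $k=\infty$, then $\mathbf x_D\in\mathcal C_D$.*

For the temperature this is (B). For the vorticity, apply (B) to $q=\omega-H_\infty\omega$. The functions $H_k\omega+q_k$ solve the homogeneous equations and converge to $\omega+\omega''$, where $\omega''\in L^4(O)$ is small in $L^4(D)$.

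The part of $\omega''$ in $W$ need not be small, and we compensate for it. Let $\mathcal B=\nabla^\perp\Delta^{-1}$ be the Biot–Savart operator of the plane, so that $\mathcal B\operatorname{rot}\mathbf v=\mathbf v$ on $\mathbf V$. Consider the map
$$L^2(W)\ni\omega'\mapsto(\mathsf P\omega',\mathcal B\omega'|_D)\in\mathcal H\times\mathbf L^6(D).$$
The values of its adjoint are harmonic in the connected set $W$. By the Hahn–Banach theorem, the image of $C_0^\infty(B)$ is therefore dense in its range. So we can choose $\omega'\in C_0^\infty(B)$ for which both $\mathsf P(\omega'+\omega'')$ and $\mathcal B(\omega'+\omega'')|_D$ are small. A small correction by (5.3) brings $H_k\omega+q_k+\omega'$ into $\operatorname{rot}\mathbf V$. The limit has velocity and vorticity close to $\mathbf v$ and $\omega$ in $D$, which proves (C).

*Step 4. The nonlinear system.* Solve the Stokes and Laplace equations in $O$ with the boundary data of Problem 1 and $\chi=\chi_0$. Cut off the stream function, pressure and temperature so that they vanish in $W'$ and are unchanged near $\partial O$. This gives $(\mathbf u^0,T^0)$, which solves the same linear problems with sources $\mathbf f^0,f^0\in C_0^\infty(O)$.

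We seek $\mathbf u=\tilde{\mathbf u}+\mathbf w_k$ and $T=T^0+\theta$, where $\tilde{\mathbf u}=\mathbf u^0+\mathbf v$. The equations outside $B$ become (5.1) with the source $\mathcal N_k(\mathbf x)$ given by

$$\begin{aligned}\mathcal N(\mathbf x)&=\big(\mathbf f-\mathbf f^0+T\mathbf e_2-(\operatorname{rot}\tilde{\mathbf u})\tilde{\mathbf u}^\perp,\ \sigma T\tilde{\mathbf u},\ f-f^0\big),\\ \mathcal N_k(\mathbf x)&=\mathcal N(\mathbf x)+\big(\Delta\mathbf w_k-(\operatorname{rot}\mathbf w_k)(\mathbf w_k+\mathbf v)^\perp,0,0\big).\end{aligned}$$

These are continuous quadratic maps from $\mathcal X$ to $\mathcal Y$, and $\mathcal N_k\to\mathcal N$ in $C^1$ on bounded sets. Since $\mathcal N$ is a pointwise function of $(\mathbf v,\omega,\theta)$, we can write $\mathcal P_\infty\mathcal N(\mathbf x)=\Lambda(\mathbf x_D)$. The map $\Lambda:\mathcal X_D\to\mathcal X$ is quadratic and has compact derivative.

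Put $\mathbf x^*=(\mathbf u^*-\mathbf u^0,T^*-T^0)$ and $\mathbf y^*=\mathbf x^*_D$. Since $K'\subset W$, statement (C) gives $\mathbf y^*-\Lambda(\mathbf y^*)_D\in\mathcal C_D$.

Next let $\mathbf y_0\in\mathcal X_D$. By Lemma 2.2(a), applied in $O$ at $(\mathbf u^*,T^*)$, there is $\mathbf x_1$ such that $L\mathbf x_1$ equals the source $1_D\mathcal N'(\mathbf y^*)\mathbf y_0$ up to smooth terms supported in $B$. Interior estimates show that $\mathbf x_1$ is a regular element of $\mathcal X$. Put $\mathbf y_1=\mathbf y_0+(\mathbf x_1)_D$. Applying (C) to $\mathbf x_1-\Lambda'(\mathbf y^*)\mathbf y_1$, we find
$$\mathbf y_1-(\Lambda'(\mathbf y^*)\mathbf y_1)_D\in\mathbf y_0+\mathcal C_D.$$
The operator on the left is Fredholm. Hence there is a finite-dimensional $\mathcal E\subset\mathcal C$ such that the map
$$\mathcal X_D\times\mathcal E\ni(\mathbf y,\mathbf e)\mapsto\mathbf y-\Lambda(\mathbf y)_D-\mathbf e_D$$
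has surjective derivative at $(\mathbf y^*,0)$, and so also nearby. The map is open there, and its value at $(\mathbf y^*,0)$ lies in $\mathcal C_D$. Consequently there are $\mathbf c\in\mathcal C$ and $\mathbf y$ arbitrarily close to $\mathbf y^*$ with $\mathbf y=\Lambda(\mathbf y)_D+\mathbf c_D$.

The element $\mathbf x_\infty=\Lambda(\mathbf y)+\mathbf c$ restricts to $\mathbf y$. Thus $(\mathbf x_\infty,0)$ is a zero of the map
$$\mathcal X\times\mathcal E\ni(\mathbf x,\mathbf e)\mapsto\mathbf x-\mathcal P_\infty\mathcal N(\mathbf x)-\mathbf c-\mathbf e.$$
The derivative at this zero is onto $\mathcal X$. Indeed, given $\mathbf h\in\mathcal X$, solve $\mathbf y'-(\Lambda'(\mathbf y)\mathbf y')_D-\mathbf e_D=\mathbf h_D$ and take $\mathbf x=\Lambda'(\mathbf y)\mathbf y'+\mathbf e+\mathbf h$.

Replace $\mathcal P_\infty\mathcal N$ by $\mathcal P_k\mathcal N_k$, and replace $\mathbf c$ and a basis of $\mathcal E$ by homogeneous solutions converging to them. The resulting maps converge in $C^1$ on bounded sets. By the implicit function theorem they have zeros with $\mathbf x_k\to\mathbf x_\infty$.

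The corresponding pairs $(\mathbf u,T)$ satisfy the weak equations for all test pairs with $\varphi=S=0$ on $B$. These include the zero extensions of the test pairs in the definition of an $(a,b)$-flow. The solutions are smooth up to the arc $y=-\beta_0(x)$, $|x|<5l$, on which $\mathbf u=0$ and the stream function is constant. Their restrictions to $\Omega$ are therefore $(a,b)$-flows. They are arbitrarily close to $(\mathbf U,\Theta)$ in $L^4$ on a fixed neighborhood of $K$, and hence in $C^m(K)$. Combining this with Theorem 4.1, we obtain the main result of the paper.

**Theorem 5.1.** *Let conditions (i)–(iii) hold, and let $K\subset\Omega$ be a compact set with $\Omega\setminus K$ connected. Let $(\mathbf U,P,\Theta)$ be a smooth solution of (2.1) in a neighborhood of $K$. Then for every integer $m\ge0$ and every $\varepsilon>0$ there are a control $\chi\in\mathcal U$ and a weak solution $(\mathbf u,T)$ of Problem 1 such that*
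$$\|\mathbf u-\mathbf U\|_{C^m(K)}+\|T-\Theta\|_{C^m(K)}<\varepsilon.$$

*Remark 5.2.* The theorem also holds if $\Sigma\subset\Gamma_D$ and the control is the temperature on $\Sigma$. It suffices to transfer a smaller segment to $\Gamma_N$ and take the trace of $T$ as the control.

*Remark 5.3.* The connectedness assumption cannot be omitted. Let $\mathbf f=0$ and $f=0$, and let $K$ be a circle bounding a disc in $\Omega$. The flow of a point source at its center, with $\Theta=0$, solves (2.1) near $K$. Its flux through $K$ is nonzero, so it cannot be approximated by solenoidal fields in $\Omega$.

## 6. Control Problems for Tracking-Type Cost Functionals

Let $Q\Subset\Omega$ be a nonempty open set with $\Omega\setminus\overline Q$ connected. As in [1], let $I$ be one of the functionals
$$I_1(\mathbf u)=\|\mathbf u-\mathbf v_d\|^2_{L^2(Q)},\quad I_2(\mathbf u)=\|\mathbf u-\mathbf v_d\|^2_{H^1(Q)},\quad I_3(\mathbf u)=\|\operatorname{rot}\mathbf u-\zeta_d\|^2_{L^2(Q)}.$$
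For fixed $\mu_0>0$ consider the problem

$$\frac{\mu_0}2I(\mathbf u)+\frac{\mu_1}2\|\chi\|^2_{\Gamma_N}\to\inf,\qquad (\mathbf u,T)\text{ solves Problem 1},\quad\chi\in\mathcal U. \tag{6.1}$$

By [1, Theorem 3.1] it has a solution if $\mu_1>0$. The same is true for $\mu_1=0$ if $\mathcal U$ is replaced by a nonempty bounded closed convex subset.

Let $I_*$ be the infimum of $I(\mathbf U)$ over all smooth solutions of (2.1) defined near $\overline Q$. This number does not involve $\Omega$, $\Sigma$ or the boundary data. A minimizer $(\mathbf u_{\mu_1},\chi_{\mu_1})$ and any admissible pair $(\mathbf u,\chi)$ satisfy
$$I_*\le I(\mathbf u_{\mu_1})\le I(\mathbf u)+\frac{\mu_1}{\mu_0}\|\chi\|_{\Gamma_N}^2.$$
By Theorem 5.1, $I(\mathbf u)$ can be made arbitrarily close to $I_*$. Hence $I(\mathbf u_{\mu_1})\to I_*$ as $\mu_1\to0$.

Now let $\mathbf f=0$, $f=0$, $\mathbf g\ne0$ and $\mathbf v_d=0$, and let $I$ be $I_1$ or $I_2$. Then $I_*=0$. Suppose that a solution of Problem 1 has $\mathbf u=0$ in $Q$. By (2.1), $T$ coincides on a disc with an affine function $T_a(y)$. Aronszajn's theorem, applied to $(\mathbf u,\operatorname{rot}\mathbf u,T-T_a)$, gives $\mathbf u=0$ in $\Omega$, which contradicts $\mathbf g\ne0$. So the infimum is not attained, and the minimum over each bounded closed convex set of controls is positive. We summarize these conclusions.

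**Theorem 6.1.** *Let conditions (i)–(iii) hold, and let $Q\Subset\Omega$ be a nonempty open set with $\Omega\setminus\overline Q$ connected.*

*(a) For $I=I_1,I_2,I_3$, any minimizers of (6.1) satisfy $I(\mathbf u_{\mu_1})\to I_*$ as $\mu_1\to0$. In particular, the tracking error tends to zero whenever the target is the velocity or vorticity of a smooth solution of (2.1) near $\overline Q$.*

*(b) Let $\mathbf f=0$, $f=0$, $\mathbf g\ne0$, $\mathbf v_d=0$, and $I=I_1$ or $I_2$. Then the optimal flows tend to rest in $Q$, while $\|\chi_{\mu_1}\|_{\Gamma_N}\to\infty$. Problem (6.1) with $\mu_1=0$ has no solution.*

## 7. Conclusion

Under conditions (i)–(iii), the heat flux on a short horizontal segment is as effective for steady planar flows, in the sense of approximation on non-separating interior compact sets, as control of all the boundary data. No smallness of the Reynolds or Rayleigh number is needed, and by (3.3) no Prandtl number is exceptional.

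The result also bears on the identification problems that motivate [1]. If the heat flux on $\Sigma$ is unknown and no bound on it is given, then an inexact measurement of velocity and temperature on such a set is compatible with every admissible choice of $\mathbf g$, $\psi$ and $\alpha$. An a priori restriction on the control is therefore indispensable for recovering these data.

The controls constructed here are large and rapidly oscillating, and no estimate of their size is obtained. For each control we produce one suitable steady solution, without asserting that it is unique or dynamically stable. Inclined or curved heated walls and three-dimensional flows are not covered.

## References

[1] G. Alekseev and D. Tereshko, "Stability of optimal controls for the stationary Boussinesq equations," *International Journal of Differential Equations*, vol. 2011, Article ID 535736, 2011.

[2] F. Abergel and E. Casas, "Some optimal control problems of multistate equations appearing in fluid mechanics," *Mathematical Modelling and Numerical Analysis*, vol. 27, pp. 223–247, 1993.

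[3] K. Ito and S. S. Ravindran, "Optimal control of thermally convected fluid flows," *SIAM Journal on Scientific Computing*, vol. 19, pp. 1847–1869, 1998.

[4] H.-C. Lee and O. Yu. Imanuvilov, "Analysis of optimal control problems for the 2-D stationary Boussinesq equations," *Journal of Mathematical Analysis and Applications*, vol. 242, pp. 191–211, 2000.

[5] V. Nersesyan and M. Rissel, "Global controllability of Boussinesq flows by using only a temperature control," arXiv:2404.09903.

[6] M. Rissel, "Global controllability of Boussinesq channel flows only through the temperature," arXiv:2411.02200.

[7] K. Le Balc'h, "Approximate controllability of the linearized Boussinesq system in a two dimensional channel," arXiv:1912.12245.

[8] O. Glass and T. Horsin, "Lagrangian controllability at low Reynolds number," arXiv:1602.03045.

[9] A. Abtahi and J. M. Floryan, "Natural convection and thermal drift," *Journal of Fluid Mechanics*, vol. 826, p. 553, 2017.

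[10] J. M. Floryan, A. Baayoun, S. Panday, and A. P. Bassom, "Patterned convection in inclined slots," *Journal of Fluid Mechanics*, vol. 950, A11, 2022.

[11] J. M. Floryan, S. A. Aman, and S. Panday, "Use of heated corrugations for propulsion," *Journal of Fluid Mechanics*, vol. 980, A41, 2024.

[12] W. Jäger and A. Mikelić, "On the roughness-induced effective boundary conditions for an incompressible viscous flow," *Journal of Differential Equations*, vol. 170, pp. 96–122, 2001.

[13] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, vol. 60, pp. 383–396, 1954.

[14] J.-M. Coron, "On the controllability of 2-D incompressible perfect fluids," *Journal de Mathématiques Pures et Appliquées*, vol. 75, pp. 155–188, 1996.

[15] H. Berestycki, F. Hamel, and N. Nadirashvili, "Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena," *Communications in Mathematical Physics*, vol. 253, pp. 451–480, 2005.

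[16] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd edition, Springer, New York, 2011.

[17] N. Aronszajn, "A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order," *Journal de Mathématiques Pures et Appliquées*, vol. 36, pp. 235–249, 1957.

[18] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Mathematica*, vol. 113, pp. 89–152, 1965.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.
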